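# Recovering nonlinear multi-exposure-to-multi-mediator pathways under isotropic Gaussian noise: a polynomial-time algorithm and a matching low-degree bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Imaging genetic studies summarize many genes and many brain measurements by one weighted sum each, and ask how an effect passes through these sums to a disease outcome. We study how many subjects are needed to compute the weights. The sums and the outcome may have a nonlinear joint law, and the dimensions, sparsity levels and effect sizes may be different powers of the sample size $n$. We assume that the remaining variation in the features is isotropic Gaussian, and we impose moment and regularity conditions on the joint law. The answer is the fixed point of a finite, piecewise linear recursion. A polynomial-time algorithm attains this fixed point without knowing the law. Under a further smoothness condition, and away from critical exponents, no polynomial estimator of degree $n^{c}$, for a small $c>0$, improves on it by a power of $n$. The result holds for any fixed number of feature blocks. It shows that an imaging loading too weak to be recovered can still make the gene loading recoverable. For the linear model with isotropic Gaussian errors, it gives the sample-size threshold in closed form, up to subpolynomial factors.

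## 1. Introduction

Genetic effects on psychiatric disorders are spread over many genes and are thought to act partly through the brain. An analysis of this pathway must find out which combination of genes, and which combination of imaging features, carries the effect. The effects are small and both feature sets are large. It is therefore important to know how many subjects a feasible computation needs.

Existing mediation methods fall into several groups. Some select individual mediators by screening or penalization [2, 3]. Others construct linear composites [4, 5, 6] or nonlinear summaries [7, 8]. Wang, Slud and Ma [1] introduced a multi-exposure-to-multi-mediator (MEMM) model with one sparse aggregator on each side. Their convergence theorem concerns stationary points, and their consistency theory assumes that the algorithm nearly reaches the global optimum. They leave open both nonlinear relations and feature sets much larger than the sample. To our knowledge, none of these works determines when the aggregators can be computed.

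Sharp answers exist for related problems, including sparse principal components and canonical correlations [9, 10]. A Gaussian single-index model in dimension $p$ with generative exponent $j\ge2$ needs about $p^{j/2}$ samples, according to matching algorithms and restricted-model lower bounds [11]. This becomes $s^j$ for sparsity $s\ll\sqrt p$ [12]. Non-Gaussian component analysis and higher-order canonical correlation are treated in [13]. The closest result is the generative leap theorem of Damian, Lee and Bruna [14]. It treats several indices in one Gaussian space with a fixed link, and learns them in stages.

In that theory, each direction is either unknown or learned. This description is insufficient when the blocks differ in size or the effects differ in strength. A direction that cannot be learned may still be estimated with a small correlation, and this can unlock another direction. Benefits of weak information have been observed in particular models [15, 16, 17]. Here we compute their combined effect for general links.

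Our results concern one aggregator per block, isotropic Gaussian residual features and polynomial scalings.

- Theorem 1 gives a polynomial-time algorithm whose accuracy is described by an explicit recursion.
- Theorem 2 gives a matching bound for low-degree polynomial estimators, for smooth laws and non-critical exponents. It bounds estimation directly, because the presence of a signal can be easy to detect when its direction is hard to estimate.
- Corollaries 1 and 2 solve the recursion for a family of nonlinear laws and for the linear MEMM model. With $m$ genes and $q\ge m$ imaging features, thresholds such as $m^{1/3}q^{2/3}$ occur.

Section 2 gives the model, algorithm and theorems. Section 3 treats fixed nonlinear laws, and Section 4 treats the linear model. Section 5 discusses limitations. The two theorems are proved in Appendix A.

## 2. Method

### 2.1 A nonlinear multi-exposure-to-multi-mediator model

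Each of $n$ independent subjects has a real outcome $Y$ and feature blocks $W_g\in\mathbb R^{p_g}$, $g=1,\dots,K$, where $K$ is fixed. Block $g$ has an unknown unit loading $a_g$ with at most $s_g$ nonzero entries. We assume
$$
W_g=Z_ga_g+(I-a_ga_g^\top)\xi_g,\qquad (Z_1,\dots,Z_K,Y)\sim\mathsf P_n. \tag{1}
$$
The $\xi_g$ are independent standard Gaussian vectors, independent of $(Z,Y)$. Thus $Z_g=a_g^\top W_g$ is the aggregator of block $g$. The law $\mathsf P_n$ is unknown and does not involve the loadings.

For fixed $0<k_g\le d_g$, let
$$
p_g=\lceil n^{d_g}\rceil,\qquad s_g=\lceil n^{k_g}\rceil,\qquad e_g=\min(d_g,2k_g).
$$
Dense loadings correspond to $k_g=d_g$. Note that $e_g/2\le k_g\le e_g$.

The mediation model has $K=2$. In that case we write $(X,M)$ for the blocks, $(X^*,M^*)$ for the aggregators, $(a,b)$ for the loadings, $(m,q)$ for the dimensions and $(s,t)$ for the sparsity levels. We put $\bar m=\min(m,s^2)$ and $\bar q=\min(q,t^2)$. A leading case is
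$$
M^*=u(X^*)+\varepsilon_M,\qquad Y=v(X^*,M^*)+\varepsilon_Y, \tag{2}
$$
with $X^*,\varepsilon_M,\varepsilon_Y$ independent and standard normal. Linear $u$ and $v$ give the model of [1] with isotropic Gaussian exposures and errors. Larger $K$ allows several imaging modalities or successive layers of mediators.

### 2.2 Estimation by repeated contraction of Hermite tensors

Let $H_j$ be the monic Hermite polynomials for the standard normal law. For a multi-index $\mathbf j$, put $|\mathbf j|=\sum_gj_g$ and $H_{\mathbf j}(Z)=\prod_gH_{j_g}(Z_g)$.

Let $\mathbf H_j(w)$ be the symmetric tensor satisfying $\langle\mathbf H_j(w),u^{\otimes j}\rangle=H_j(u^\top w)$ for all unit $u$. The tensor $\mathbf H_{\mathbf j}(W)=\bigotimes_g\mathbf H_{j_g}(W_g)$ has $j_g$ modes, or *legs*, in block $g$. Let $\Psi_n$ consist of the functions $\mathbf 1\{y\le i/n\}$ for integers $|i|\le n^2$.

The algorithm keeps a list $\mathcal L_g$ of unit vectors for each block. A *probe* is a tensor $\psi(Y)\mathbf H_{\mathbf j}(W)$, with $\psi\in\Psi_n$ and $|\mathbf j|\le J$, in which some legs may be contracted with vectors from the corresponding lists. The other legs are *open*.

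**Algorithm 1.** The inputs are integers $J$ and $R$. Put $\lambda=n^{-1/2}\exp(\sqrt{\log n})$ and split the subjects into $R+1$ equal folds.

1. Initialize $\mathcal L_g$ with the coordinate vectors of $\mathbb R^{p_g}$.
2. On each of the first $R$ folds, process every probe formed from the lists as they stood before that fold.
   - For a probe with one open leg, compute its average $v$. Append to that block's list the normalizations of $v$ and of $(v_i\mathbf 1\{|v_i|>2\lambda\})_i$, omitting zero vectors.
   - For a probe with several open legs, flatten it into a matrix with rows indexed by one of them, taking each in turn. Let $\bar Q,\bar Q'$ be its averages on the two halves of the fold. Append a leading left singular vector of $\bar Q\bar Q'^\top$ to the list of the row block.
3. On the last fold, return a vector $\hat a_g\in\mathcal L_g$ maximizing $\max_v|\hat a_g^\top v|$. Here $v$ ranges over the averages of probes whose only open leg is in block $g$.

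For fixed $J$ and $R$, all lists and tensors have polynomial size, so the running time is polynomial in $n$. The spectral step adapts the unfolding methods of [14, 18].

### 2.3 Recovery theorem and matching lower bound

Constants denoted by $C$ do not depend on $n$ or on the loadings. In the assumptions they also do not depend on $r$ or $\mathbf j$.

**Assumption 1 (Tails).** For all $r\ge2$ and all $g$, $\|Z_g\|_{L^r}\le r^C$.

**Assumption 2 (Signal exponents).** There are numbers $\ell_{\mathbf j}\in[0,1]$, $\mathbf j\ne0$, taking finitely many values, with the following properties.

- **(C1)** For each $\mathbf j$ with $\ell_{\mathbf j}>0$,
$$n\max_{\psi\in\Psi_n}\{\mathbb E\,\psi(Y)H_{\mathbf j}(Z)\}^2\ge n^{\ell_{\mathbf j}-o(1)}.$$
- **(C2)** For each set $A$ of blocks and each $\mathbf j\neq0$ vanishing on $A$,
$$n\,\mathbb E\{\mathbb E[H_{\mathbf j}(Z)\mid Y,Z_A]^2\}\le n^{\ell^A_{\mathbf j}}(|\mathbf j|\log n)^{C|\mathbf j|}.$$
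Here $\ell^A_{\mathbf j}$ is the largest $\ell_{\mathbf i}$ among multi-indices $\mathbf i$ that agree with $\mathbf j$ outside $A$.

**Assumption 3 (Smoothness, for the lower bound only).** Given $Y$, the vector $Z$ has a positive smooth density $\pi$. For all $r\ge2$ and $\mathbf j\ne0$,
$$\|(\partial_z^{\mathbf j}\pi/\pi)(Z\mid Y)\|_{L^r}\le(r|\mathbf j|)^{C|\mathbf j|}.$$

Sections 3 and 4 verify these assumptions for broad classes of laws.

For $x\in[0,\infty)^K$, define
$$
f_g(x)=\max_{\mathbf j:\,j_g\ge1}\{\ell_{\mathbf j}-\langle\mathbf j,x\rangle+x_g\},\qquad
T_g(x)=\begin{cases}0,&f_g(x)>k_g,\\ \min\{e_g/2,\ e_g-f_g(x)\},&f_g(x)\le k_g.\end{cases} \tag{3}
$$
Start from $x^{(0)}_g=e_g/2$ and iterate $x^{(l+1)}=T(x^{(l)})$.

To interpret (3), think of $n^{-x_g}$ as the squared correlation currently available for block $g$. Then $n^{f_g(x)}$ is the best signal-to-noise ratio of a probe with one open leg in that block. The recursion resembles state evolution for message passing [19], written for exponents. Its starting point accounts for coordinate searches and spectral steps.

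Call $x\ge0$ a *barrier* if every $g$ with $x_g>0$ satisfies
$$
e_g-k_g\le x_g\le e_g/2,\qquad x_g+f_g(x)\le e_g. \tag{4}
$$
Call it a *strict barrier* if the last inequality is strict for all such $g$. Write $x^*=\lim_lx^{(l)}$, and call block $g$ *reachable* if $f_g(x^*)>k_g$.

Let $x^*(\rho)$ be the limit when $\rho$ is added to every $f_g$. The exponents are *non-critical* if $x^*(\rho)\to x^*$ as $\rho\downarrow0$ and $f_g(x^*)\ne k_g$ for all $g$.

**Proposition 1 (The fixed point).**

(i) The iteration reaches $x^*$ in finitely many steps, and $x^*$ is the largest barrier. Block $g$ is unreachable if and only if some barrier satisfies (4) at $g$.

(ii) For $\rho>0$, $x^*(\rho)$ is a strict barrier. If $g$ is unreachable after a shift $\rho>0$, then $x_g^*(\rho/2)>0$.

(iii) All but countably many shifts give a non-critical system.

*Proof.* Every set of multi-indices has finitely many minimal elements, by Dickson's lemma. Hence $f_g$ is a maximum of finitely many affine functions with nonpositive integer slopes. The map $T$ preserves order, so the iterates decrease.

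Since $f_g(x^{(l)})\uparrow f_g(x^*)$, the case used in (3) is eventually the one used at $x^*$. Thus $T(x^*)=x^*$. Eventually only affine pieces active at $x^*$ are used. Each coordinate of $x^{(l+1)}-x^*$ is then a nonnegative integer combination of the coordinates of $x^{(l)}-x^*$. The smallest nonzero coordinate cannot decrease, so convergence forces termination.

By (3), $x^*$ satisfies (4) at every unreachable block and vanishes at the others. Every barrier $x$ satisfies $x\le x^{(0)}$ and $x\le T(x)$, so $x\le x^*$ by induction. If it satisfies (4) at $g$, then $f_g(x^*)\le f_g(x)\le k_g$. This proves (i).

The first claim of (ii) is (i) for the shifted system. The function $x^*(\rho)$ is nonincreasing, so $f_g(x^*(\rho))+\rho$ is strictly increasing. If this quantity is at most $k_g$ at $\rho$, it is below $k_g$ at $\rho/2$, which gives $x_g^*(\rho/2)>0$. The same two monotonicity properties give (iii). ∎

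**Theorem 1 (Polynomial-time recovery).** Assume model (1), Assumption 1 and (C1). Let $J$ and $R$ be sufficiently large constants, depending only on the exponents. With probability tending to one, uniformly over the loadings:

(i) $\langle\hat a_g,a_g\rangle^2=1-o(1)$ for every reachable block;

(ii) $\langle\hat a_g,a_g\rangle^2\ge n^{-x_g^*-o(1)}$ whenever $x^*_g<e_g/2$.

**Theorem 2 (Low-degree lower bound).** Assume model (1), Assumptions 1 and 3, and (C2). Let $x$ be a strict barrier with $x_g>0$. There are a constant $c>0$ and a prior on the admissible loadings such that, for all large $n$,
$$
\mathbb E\langle F,a_ga_g^\top\rangle\le2n^{-x_g}\,(\mathbb E\|F\|_F^2)^{1/2}. \tag{5}
$$
This holds for every square-integrable matrix $F$ whose entries are polynomials of degree at most $n^c$ in the features of all subjects. The coefficients may depend on $\mathsf P_n$ and may be arbitrary measurable functions of $Y_1,\dots,Y_n$.

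*Proofs.* See Appendix A.

For $F=\hat a\hat a^\top$ with $\hat a$ of unit length, the ratio controlled by (5) is $\mathbb E\langle\hat a,a_g\rangle^2$. Under Assumptions 1–3 and for non-critical exponents, the two theorems therefore match. Each block is either recovered by Algorithm 1, or has $x_g^*>0$ and vanishing low-degree correlation. When $0<x_g^*<e_g/2$, both theorems give the exponent $x_g^*$.

**Remark 1 (One block).** Take $K=1$. Suppose that the first order with $\ell_j>0$ is some $j\ge2$, and that $\ell_j=1$. The block is reachable exactly when $je_1/2<1$. This recovers the thresholds $p^{j/2}$ and $s^j$ of [11, 12].

**Remark 2 (Known correlations).** Suppose that we observe $\Sigma_g^{1/2}W_g$, where $\Sigma_g$ is known and has eigenvalues bounded away from zero and infinity. Suppose also that the weight vector $\Sigma_g^{-1/2}a_g$ is the sparse one. Apply $\Sigma_g^{-1/2}$ to every leg in block $g$. The two properties (A1) below then hold for the normalized weights, up to constant factors. The proof of Theorem 1 uses no other distributional property, so it applies to these weights.

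## 3. Fixed Nonlinear Laws

### 3.1 Settings

For a law that does not depend on $n$, let
$$\mathcal S=\{\mathbf j\neq0:\mathbb E[H_{\mathbf j}(Z)\mid Y]\text{ is not almost surely zero}\}.$$

**Proposition 2.** Every fixed law with $\mathbb Ee^{\epsilon\|Z\|}<\infty$ for some $\epsilon>0$ satisfies Assumptions 1 and 2, with $\ell_{\mathbf j}=\mathbf 1\{\mathbf j\in\mathcal S\}$.

Assumption 3 holds in (2) when $u$ and $v$ are polynomials with bounded degrees and coefficients. It also holds for any law once the features carry Gaussian measurement error. This means that $W_g$ is replaced by $\sqrt{1-\sigma^2}\,W_g+\sigma\xi_g'$, with fixed $\sigma\in(0,1)$ and independent standard Gaussian $\xi'_g$.

*Proof.* Assumption 1 is immediate. For $\mathbf j\in\mathcal S$, the function $y\mapsto\mathbb E[H_{\mathbf j}(Z)\mathbf 1\{Y\le y\}]$ is right-continuous and not identically zero. It is therefore bounded away from zero on an interval, which gives (C1).

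If $\ell^A_{\mathbf j}=1$, then (C2) follows from Assumption 1. Otherwise, for each bounded $\psi$, all moments of the signed measure $\mathbb E[\psi(Y)H_{\mathbf j}(Z);Z_A\in\cdot\,]$ vanish. This measure has an exponential moment, so it is zero. Hence the conditional expectation in (C2) vanishes.

In the polynomial case the joint density is $e^{-U}$ for a polynomial $U$. By induction, $\partial^{\mathbf j}\pi/\pi$ is a polynomial in $(Z,Y)$ of degree at most $C|\mathbf j|$, whose absolute coefficients sum to at most $(C|\mathbf j|)^{|\mathbf j|}$. Gaussian moment bounds give Assumption 3.

With measurement error, model (1) is preserved and the aggregator becomes $\tilde Z=\sqrt{1-\sigma^2}Z+\sigma\zeta$, with $\zeta$ standard Gaussian. Then $\partial^{\mathbf j}\pi/\pi=(-\sigma)^{-|\mathbf j|}\mathbb E[H_{\mathbf j}(\zeta)\mid\tilde Z,Y]$, and Jensen's inequality applies. ∎

### 3.2 Results

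We say that a loading has *threshold* $n_*$ if two statements hold. When $n/n_*$ grows as a positive power of $n$, Algorithm 1 recovers the loading consistently. When $n_*/n$ grows as a positive power of $n$, inequality (5) holds with some $x_g>0$.

**Corollary 1 (Fractional exponents).** Let $K=2$ and $t=q$. Consider a fixed law with an exponential moment as above that satisfies Assumption 3. Suppose that $(0,1)\in\mathcal S$. Suppose also that the elements of $\mathcal S$ with positive first coordinate have a coordinatewise smallest member $(j_1,j_2)$, with $j_2\ge1$. Then the gene loading has threshold
$$
\max\Big\{n_1,\ \big(n_1q^{\,j_2}\big)^{1/(j_2+1)}\Big\},\qquad n_1=\max\{s,\bar m^{\,j_1/2}\}.
$$

*Proof.* Here $f_2\equiv1$, so $x_2^*=\min\{d_2/2,(d_2-1)_+\}$. Also
$$f_1(x)=\max\{0,\ 1-j_2x_2-(j_1-1)x_1\}.$$
By Proposition 1(i), block 1 is unreachable exactly when
$$1-j_2x_2^*\le e_1+(j_1-2)x_1\quad\text{for some }x_1\in[e_1-k_1,e_1/2].$$
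The largest value of the right side is $\max\{k_1,j_1e_1/2\}$, the exponent of $n_1$. We may replace $x_2^*$ by $(d_2-1)_+$, because both exceed one when they differ. This gives the stated threshold. A strict inequality survives a small shift $\rho$, so Proposition 1(ii) and the two theorems apply. ∎

For a concrete case, let the direct and indirect effects cancel:
$$M^*=H_2(X^*)+\varepsilon_M,\qquad Y=M^*-H_2(X^*)+\varepsilon_Y.$$
Then $Y$ is independent of $X^*$, all odd orders in $X^*$ vanish, and $(j_1,j_2)=(2,1)$. For dense loadings with $m\le q$, the threshold is $\sqrt{mq}$. Recovering $b$ first would need $q$ subjects, and unfolding the uncontracted tensor would need $m\sqrt q$. The gain comes from an estimate of $b$ whose squared correlation is only about $n/q$.

Every pair of positive integers $(j_1,j_2)$ occurs. Let $Y$ be a fair sign, and let the conditional density of $Z$ relative to the standard Gaussian be
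$$1+\tfrac13y\sin z_2+\tfrac13u_{j_1}(z_1)u_{j_2}(z_2).$$
Here $u_j$ is a trigonometric polynomial, bounded by one, whose first nonzero Hermite coefficient has order $j$. Such a polynomial exists by a Vandermonde argument, and Assumption 3 follows from Leibniz's rule. The pair $(1,2)$ gives the threshold $m^{1/3}q^{2/3}$ for dense loadings with $m\le q$.

## 4. Application to the Linear Mediation Model

Consider (2) with
$$M^*=\alpha X^*+\varepsilon_M,\qquad Y=\gamma X^*+\eta M^*+\varepsilon_Y.$$
Let $\alpha$ and $\eta$ be nonpositive powers of $n$, and let $\gamma$ be such a power or zero. Put $\tau=\gamma+\alpha\eta$ and $\kappa=\eta+\alpha\tau$. These are the covariances of $Y$ with $X^*$ and $M^*$. Let $n_0$ be the smallest entry in Table 1.

**Table 1.** Six ways of starting recovery in the linear model.

| First step | Sample size |
|---|---|
| Associate genes with the outcome | $s/\tau^2$ |
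| Associate imaging features with the outcome | $t/\kappa^2$ |
| Use the gene–imaging cross-covariance | $\sqrt{\bar m\bar q}/\alpha^2$ |
| Use the imaging covariance | $\bar q/\alpha^4$ |
| Associate genes with an outcome-weighted imaging score | $\sqrt{s\bar q}/(\alpha\kappa)$ |
| Associate imaging features with an outcome-weighted gene score | $\sqrt{t\bar m}/(\alpha\tau)$ |

**Corollary 2.** In this linear model, the thresholds of $a$ and $b$ are respectively
$$
\max\Big\{\frac{s}{\alpha^2+\tau^2},\,n_0\Big\}\qquad\text{and}\qquad\max\Big\{\frac{t}{\alpha^2+\kappa^2},\,n_0\Big\}.
$$

*Proof.* Assumption 1 is clear, and Proposition 2 gives Assumption 3. For Assumption 2, let $\sigma_Y^2=\operatorname{Var}Y$, which is bounded above and below. Then
$$
\mathbb E[e^{u\cdot Z-\|u\|^2/2}\mid Y]=e^{\alpha u_1u_2+\alpha^2u_2^2/2}\sum_{r\ge0}\frac{(\tau u_1+\kappa u_2)^r}{\sigma_Y^r\,r!}H_r(Y/\sigma_Y).
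$$
Give the factors $\tau,\kappa,\alpha,\alpha^2$ the types $(1,0),(0,1),(1,1),(0,2)$. Let $\mu_{\mathbf j}$ be the largest product of factors whose types sum to $\mathbf j$. All coefficients in the display are nonnegative. Hence $\|\mathbb E[H_{\mathbf j}(Z)\mid Y]\|_{L^2}$ is within a factor $(2|\mathbf j|)^{C|\mathbf j|}$ of $\mu_{\mathbf j}$.

Let $\ell_{\mathbf j}$ be the positive part of the exponent of $n\mu_{\mathbf j}^2$. It takes finitely many values, and (C2) holds for $A=\emptyset$. Condition (C1) follows from the equivalence of norms on polynomials in $Y$ of a fixed degree.

Gaussian regression also gives
$$
\|\mathbb E[H_j(X^*)\mid Y,M^*]\|_{L^2}\le(2j)^{Cj}\max(\alpha,\tau)^j,\qquad
\|\mathbb E[H_j(M^*)\mid Y,X^*]\|_{L^2}\le(2j)^{Cj}\max(\alpha,\kappa)^j.
$$
Since $\mu_{(j,j)}\ge\alpha^j$, $\mu_{(j,0)}\ge\tau^j$ and $\mu_{(0,j)}\ge\kappa^j$, the other cases of (C2) follow.

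Write $\ell_\alpha,\ell_\tau,\ell_\kappa$ for the exponents of $n\alpha^2,n\tau^2,n\kappa^2$. Extra factors in a product cannot increase $f_g$, so
$$
f_1(x)=\max\{0,\ell_\tau,\ell_\alpha-x_2\},\qquad f_2(x)=\max\{0,\ell_\kappa,\ell_\alpha-x_1,2\ell_\alpha-1-x_2\}.
$$
If neither block is reachable, then (4) holds at both. Combining these inequalities gives
$$
\begin{gathered}
\ell_\tau\le k_1,\qquad\ell_\kappa\le k_2,\qquad2\ell_\alpha\le e_1+e_2,\qquad2\ell_\alpha-1\le e_2,\\
\ell_\alpha+\ell_\kappa\le k_1+e_2,\qquad\ell_\alpha+\ell_\tau\le k_2+e_1.
\end{gathered}\tag{6}
$$
Conversely, under (6), substitution shows that (4) holds at both blocks for
$$
x_1=\min\{e_1/2,\ e_1-\ell_\tau,\ e_1+e_2-\ell_\alpha-\ell_\kappa\},\qquad
x_2=\min\{e_2/2,\ e_2-\ell_\kappa,\ e_1+e_2-\ell_\alpha-\ell_\tau\}.
$$
Thus some block is reachable exactly when (6) fails, that is, when $n$ exceeds $n_0$ by a power.

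We always have $f_1\le\max\{0,\ell_\tau,\ell_\alpha\}$, with equality when $x_2=0$. So block 1 is reachable exactly when (6) fails and $\max(\ell_\tau,\ell_\alpha)>k_1$. The same argument applies to block 2 with $\max(\ell_\kappa,\ell_\alpha)>k_2$. Strict inequalities survive a small shift, and Proposition 1(ii) completes the proof. ∎

As an illustration, take complete mediation ($\gamma=0$) with
$$m=n,\qquad s=n^{0.3},\qquad t=q=n^{0.8},\qquad n\alpha^2=n^{0.55},\qquad n\eta^2=n^{0.6}.$$
Only the fifth row of Table 1 is below $n$. The recursion is
$$(0.3,\,0.4)\ \to\ (0.3,\,0.2)\ \to\ (0,\,0.2).$$
The gene loading is recovered consistently. For the imaging loading, both bounds give a squared correlation of $n^{-0.2+o(1)}$.

**Remark 3 (Mediation proportion).** Suppose that both loadings are recovered, that $n\tau^2\to\infty$, and that the mediation proportion $\alpha\eta/\tau$ is bounded away from zero. On a held-out fraction of the subjects, the sample covariances of $\hat a^\top X$, $\hat b^\top M$ and $Y$ estimate $\alpha,\tau,\kappa$, up to signs, with vanishing relative error. The expression $\alpha\eta/\tau=\alpha\kappa/\tau-\alpha^2$ is unaffected by those signs. Its plug-in estimate is therefore consistent.

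## 5. Discussion

One recursion describes how dimension, sparsity, effect size and nonlinearity combine in model (1). For imaging genetics, it shows that the value of an imaging score for gene discovery cannot be judged by whether its own weights are estimated well. In the linear model, the six starting points of Table 1 are exhaustive at the level of exponents, as far as low-degree estimators are concerned.

The results have several limits. Theorem 2 is unconditional for the stated class of estimators, but it is not a lower bound for all polynomial-time algorithms. Lattice methods, for example, beat low-degree bounds in some noiseless problems [20]. We determine exponents only, and Algorithm 1 has a running time of high polynomial degree, so we make no claim about its performance on data. Unknown correlations, non-Gaussian residual features and several aggregators within one block are not covered. A causal reading of the recovered pathway also needs the usual assumptions on confounding.

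## Appendix A.

### A.1 Proof of Theorem 1

Write $U\prec B$ if $|U|\le(\log n)^CB$ outside an event whose probability is smaller than every power of $n$. Such bounds hold simultaneously for polynomially many quantities. We analyze each fold conditionally on the earlier folds.

**Step 1: Means and moments of probes.** For $|\mathbf j|\le J$, every fixed tensor $U$ and every $r\ge2$,
$$
\mathbb E[\psi(Y)\mathbf H_{\mathbf j}(W)]=\mathbb E[\psi(Y)H_{\mathbf j}(Z)]\bigotimes_ga_g^{\otimes j_g},\qquad
\|\langle\psi(Y)\mathbf H_{\mathbf j}(W),U\rangle\|_{L^r}\le r^C\|U\|_F. \tag{A1}
$$
To see this, use in each block an orthonormal basis beginning with $a_g$. Then
$$\langle\mathbf H_{\mathbf j}(W),U\rangle=\sum_{\mathbf i\le\mathbf j}H_{\mathbf i}(Z)P_{\mathbf i}(\xi).$$
Each $P_{\mathbf i}$ is a polynomial of degree at most $J$ with $L^2$ norm at most $C\|U\|_F$. It has mean zero unless $\mathbf i=\mathbf j$, and $P_{\mathbf j}=\langle\bigotimes_ga_g^{\otimes j_g},U\rangle$. Independence, Gaussian hypercontractivity and Assumption 1 give (A1).

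**Step 2: One open leg.** Drop the block subscript. By (A1), the average of such a probe is $v=\theta a+\Delta$, where $\theta$ is a scalar and $\Delta$ is centered. Rosenthal's inequality with $r=\log^2n$ gives $u^\top\Delta\prec n^{-1/2}$ for each fixed unit $u$. We may therefore assume that $|u^\top\Delta|\le\lambda$ for $u=a$ and for all list vectors, which include the coordinate vectors.

If $|\theta|\ge2\lambda$, it follows that
$$
\frac{\langle v,a\rangle^2}{\|v\|^2}\ge\frac1{16}\min\Big\{1,\frac{\theta^2}{p\lambda^2}\Big\}. \tag{A2}
$$
The thresholded vector vanishes outside the support of $a$ and lies within $3\lambda\sqrt s$ of $\theta a$. Its direction is thus consistent whenever $n\theta^2$ exceeds $s$ by a power of $n$.

**Step 3: Several open legs.** We use the following consequence of the matrix Bernstein inequality [21]. Consider the average of order $n$ independent copies of a centered matrix $S$ of polynomial size. Suppose that $\|\mathbb ESS^\top\|$ and $\|\mathbb ES^\top S\|$ are at most $\omega^2$, and that $\|S\|$ has $L^r$ norm at most $r^C\beta$ for all $r\ge2$. Then the average has norm $\prec\omega/\sqrt n+\beta/n$. This follows by truncating at $\beta(\log n)^{C'}$.

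Let the flattened probe $Q$ have size $p\times P$, with $p\le\min(P,n)$. Its mean is $\theta au^\top$ for a unit vector $u$. Write
$$\bar Q=\theta au^\top+\Delta,\qquad\bar Q'=\theta au^\top+\Delta'.$$
By (A1), the matrix $Q-\mathbb EQ$ admits $\omega^2=CP$ and $\beta=\sqrt{pP}$. Hence $\|\Delta'\|\prec\sqrt{P/n}$.

Now condition on $\Delta'$ and take $S=(Q-\mathbb EQ)\Delta'^\top$. By (A1),
$$
\|\mathbb ESS^\top\|\le C\|\Delta'\|_F^2\le Cp\|\Delta'\|^2,\qquad\|\mathbb ES^\top S\|\le Cp\|\Delta'\|^2,
$$
and we may take $\beta=p\|\Delta'\|$. Therefore $\|\Delta\Delta'^\top\|\prec\sqrt{pP}/n$. Also $\|\Delta u\|+\|\Delta'u\|\prec\sqrt{p/n}$. Consequently
$$
\|\bar Q\bar Q'^\top-\theta^2aa^\top\|\prec|\theta|\sqrt{p/n}+\sqrt{pP}/n .
$$
If $n\theta^2$ exceeds $\sqrt{pP}$ by a power of $n$, this error is $o(\theta^2)$. The leading left singular vector is then consistent.

**Step 4: Following the recursion.** Given $x\le x^{(0)}$, call block $g$ *served* if $\mathcal L_g$ contains a vector $w$ with $\langle w,a_g\rangle^2\ge n^{-x_g-o(1)}$. Say that the lists *realize* $x$ if every block either is served or has $x_g=d_g/2$. The initial lists realize $x^{(0)}$, since $\max_ia_{g,i}^2\ge1/s_g$.

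We show that lists realizing $x$ realize $T(x)$ after $K+1$ more folds. If $f_g(x)\le e_g/2$, then $T_g(x)=x_g^{(0)}$ and nothing is needed. Otherwise, let $\mathbf j$ attain $f_g(x)$. By the proof of Proposition 1, we can choose $J$ so that $|\mathbf j|\le J$. Put
$$E=\ell_{\mathbf j}-\langle\mathbf j,x\rangle=f_g(x)-x_g>0.$$

Suppose that some block occurring in $\mathbf j$ is not served. Choose $\psi$ as in (C1), and contract every leg in a served block with its serving vector. Let $\Pi$ be the product of the dimensions of the open legs. Each open leg lies in a block $h$ with $x_h=d_h/2$. Thus (A1) gives
$$n\theta^2\ge n^{E-o(1)}\sqrt\Pi .$$
Moreover, $\sqrt\Pi\le n$ for large $n$, because $\ell_{\mathbf j}\le1$ and $E>0$.

If there is one open leg, (A2) shows that its block becomes served. If there are several, apply Step 3 to an open leg of smallest dimension. Its block is recovered consistently and so becomes served. After at most $K$ folds, all blocks occurring in $\mathbf j$ are served.

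Now contract all legs except one in block $g$. This probe has
$$n\theta^2\ge n^{f_g(x)-o(1)}. \tag{A3}$$
If $f_g(x)>k_g$, thresholding gives a consistent vector. If $e_g/2<f_g(x)\le k_g$, then $e_g=d_g$, and (A2) gives squared correlation at least $n^{-(e_g-f_g(x))-o(1)}$. This proves the claim.

**Step 5: Selection.** By Proposition 1, a constant number of folds suffices to realize $x^*$ and to apply Step 4 once more. Let $x_g^*<e_g/2$, which is equivalent to $f_g(x^*)>e_g/2$. Then $\mathcal L_g$ contains a vector with the accuracy claimed in the theorem.

Let $\theta_{\max}$ be the largest $|\theta|$ among the final probes for block $g$. By Step 2, the selection criterion of each $w\in\mathcal L_g$ is within $\lambda$ of $\theta_{\max}|\langle w,a_g\rangle|$. Hence
$$
|\langle\hat a_g,a_g\rangle|\ge\max_{w\in\mathcal L_g}|\langle w,a_g\rangle|-2\lambda/\theta_{\max}.
$$
By (A3), the last term is at most $n^{-f_g(x^*)/2+o(1)}$. It is negligible because $f_g(x^*)>x_g^*$. ∎

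### A.2 Proof of Theorem 2

The reduction to cumulants follows Schramm and Wein [22], with Assumption 3 replacing their additive Gaussian noise. Even, Giraud and Verzelen [23] used conditioning on latent variables inside such cumulants. Steps 4–6 bound the resulting sum by means of the barrier.

Put $D=\lfloor n^c\rfloor$, with $c\in(0,1)$ chosen at the end. The symbol $L$ denotes a quantity $(D\log n)^C$, where $C$ may increase from line to line and does not depend on $c$.

**Step 1: The prior and the conditioning.** Let $A=\{h:x_h=0\}$. For $h\in A$, fix $a_h$ to be a coordinate vector. For $h\notin A$, choose $s_h$ disjoint *cells* of coordinates, each of size
$$N_h=\lfloor\min(p_h,s_h^2)/s_h\rfloor\asymp n^{e_h-k_h}.$$
Independently in each cell, give one uniformly chosen coordinate the value $\pm s_h^{-1/2}$, with a fair sign. All other coordinates are zero. Every resulting loading is admissible.

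Condition on the outcomes and on all features in the blocks of $A$. These are independent of the random loadings. Let $w$ collect the remaining features of all subjects, and put $V_i=(Y_i,Z_{i,A})$. From now on, multi-indices vanish on $A$. Define
$$c_{\mathbf j}(V)=\mathbb E[H_{\mathbf j}(Z)\mid V],\qquad I_{\mathbf j}(V)=\mathbb E[(\partial^{\mathbf j}\pi/\pi)^2\mid V].$$
Outside an event of probability smaller than every power of $n$, for all $i$ and all $0<|\mathbf j|\le D$,
$$
|c_{\mathbf j}(V_i)|\le L^{|\mathbf j|},\qquad I_{\mathbf j}(V_i)\le L^{|\mathbf j|},\qquad\sum_{i=1}^nc_{\mathbf j}(V_i)^2\le n^{\ell_{\mathbf j}^A}L^{|\mathbf j|}. \tag{A4}
$$
The first two bounds follow from Assumptions 1 and 3, using Markov's inequality with moment $\log^2n$. For the third, truncate the summands at the first bound, and use Bernstein's inequality, (C2) and $\ell^A_{\mathbf j}\ge0$.

Until the last paragraph, expectations are conditional and (A4) holds.

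**Step 2: A derivative inequality.** Put $B=2KL$, with $L$ as in (A4). We claim that every scalar polynomial $P(w)$ of degree at most $D$ satisfies
$$
\sum_{r=0}^D\frac{B^{-r}}{r!}\|\mathbb E\nabla^rP\|_F^2\le\mathbb EP^2. \tag{A5}
$$
By Jensen's inequality, it suffices to prove this given the loadings. The left side is invariant under rotations. After rotating, $w$ consists of independent components of two kinds: standard normal variables and the vectors $Z_{i,A^c}$.

In multi-index form, the left side is $\sum_{\boldsymbol\beta}B^{-|\boldsymbol\beta|}(\mathbb E\partial^{\boldsymbol\beta}P)^2/\boldsymbol\beta!$. Its weights factor over the components. If the inequality holds for each component, it therefore holds for their product, by applying it to one component at a time.

For a standard normal variable, it follows from Parseval's identity for Hermite polynomials. For $Z_{i,A^c}$, integration by parts and Cauchy–Schwarz give
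$$(\mathbb E\partial^{\mathbf j}P)^2\le I_{\mathbf j}(V_i)\operatorname{Var}P\qquad(\mathbf j\ne0).$$
The integration by parts is justified by the moment bounds in Assumptions 1 and 3. Finally,
$$\sum_{0<|\mathbf j|\le D}B^{-|\mathbf j|}I_{\mathbf j}(V_i)/\mathbf j!\le e^{1/2}-1<1.$$
Adding the term $(\mathbb EP)^2$ proves (A5).

**Step 3: Reduction to cumulants.** Let $\mathcal K_r=\operatorname{cum}(a_ga_g^\top,w,\dots,w)$, with $r$ copies of $w$. For each entry $\chi$ of $a_ga_g^\top$ and each polynomial $P$,
$$
\mathbb E[\chi P(w)]=\sum_r\frac1{r!}\big\langle\operatorname{cum}(\chi,w,\dots,w),\mathbb E\nabla^rP\big\rangle .
$$
This follows by comparing coefficients, since the formal series $\mathbb E[\chi e^{u\cdot w}]/\mathbb E[e^{u\cdot w}]$ generates these cumulants. Cauchy–Schwarz and (A5) now give
$$
(\mathbb E\langle F,a_ga_g^\top\rangle)^2\le\mathbb E\|F\|_F^2\sum_{r=0}^D\frac{B^r}{r!}\|\mathcal K_r\|_F^2. \tag{A6}
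$$
The term with $r=0$ equals $1/(s_gN_g)\le2n^{-e_g}\le2n^{-2x_g}$.

Define $\nu_{\mathbf j}$ by the formal identity
$$\sum_{\mathbf j\ne0}\nu_{\mathbf j}\frac{u^{\mathbf j}}{\mathbf j!}=\log\Big(1+\sum_{\mathbf j\ne0}c_{\mathbf j}\frac{u^{\mathbf j}}{\mathbf j!}\Big),$$
and put $\Lambda_{\mathbf j}=\sum_i\nu_{\mathbf j}(V_i)^2$. Write $a^{\otimes\mathbf j}=\bigotimes_ha_h^{\otimes j_h}$.

Given the loadings, subjects are independent. By (1), the cumulant tensor of type $\mathbf j$ for subject $i$ is $\nu_{\mathbf j}(V_i)a^{\otimes\mathbf j}$, apart from a nonrandom identity term at order two.

The law of total cumulance [24] writes a joint cumulant as a sum, over partitions of its arguments, of the joint cumulant of the conditional cumulants of the parts. Apply it given the loadings, with $r\ge1$. The argument $a_ga_g^\top$ must form a part by itself. The identity terms drop out, because a joint cumulant of two or more arguments vanishes when one is constant.

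Thus $\mathcal K_r$ is a sum of at most $(Kr)^r$ tensors. There is one for each partition of the $r$ copies of $w$ and each assignment of these copies to blocks. Summing over the subject attached to each part shows that such a tensor has squared norm
$$
\Big(\prod_{l=1}^{l_0}\Lambda_{\mathbf j_l}\Big)\|\mathcal C\|_F^2,\qquad
\mathcal C=\operatorname{cum}(a_g^{\otimes2},a^{\otimes\mathbf j_1},\dots,a^{\otimes\mathbf j_{l_0}}),\qquad\sum_l|\mathbf j_l|=r. \tag{A7}
$$

**Step 4: The contribution of the signals.** For $h\notin A$, put $\Phi_h=e_h-2x_h\ge0$. Because $x$ is a strict barrier, there is $\epsilon\in(0,1]$ with $f_h(x)-x_h\le\Phi_h-\epsilon$ for all such $h$.

Fix $\mathbf j$ and a block $h$ with $j_h\ge1$. By the moment–cumulant formula, $\nu_{\mathbf j}$ is a combination of products of coefficients $c_{\mathbf i}$, with total absolute weight at most $|\mathbf j|^{2|\mathbf j|}$. In each product, keep one factor with $i_h\ge1$ and bound the others by (A4). This gives
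$$
\Lambda_{\mathbf j}\le L^{|\mathbf j|}\max_{\mathbf i\le\mathbf j,\ i_h\ge1}n^{\ell^A_{\mathbf i}}.
$$
Since $x$ vanishes on $A$, each such $\mathbf i$ satisfies
$$\ell^A_{\mathbf i}-\langle\mathbf j,x\rangle\le\ell^A_{\mathbf i}-\langle\mathbf i,x\rangle\le f_h(x)-x_h\le\Phi_h-\epsilon .$$
The left side is also at most $1-|\mathbf j|x_{\min}$, where $x_{\min}=\min_{h\notin A}x_h$. Use the first bound when $|\mathbf j|\le2/x_{\min}$ and the second otherwise. With $\delta=\epsilon x_{\min}/2$, we obtain
$$
\Lambda_{\mathbf j}\,n^{-\langle\mathbf j,x\rangle}\le L^{|\mathbf j|}n^{\Phi_h-\delta|\mathbf j|}\qquad\text{for every }h\text{ with }j_h\ge1. \tag{A8}
$$

**Step 5: The contribution of the prior.** An entry of $\mathcal C$ assigns a coordinate to each of its $r+2$ legs. Its *pattern* is the bipartite multigraph that joins each argument of $\mathcal C$ to the cells used by its legs.

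The entry vanishes unless the pattern is connected, because different cells are independent. It also vanishes if some cell has degree one, by symmetry of the sign in that cell.

Suppose that a cell in block $h$ has degree $\deg$ and that its legs use $u\ge1$ distinct coordinates. A moment involving two distinct coordinates of that cell is zero. A moment involving just one contains a factor $1/N_h$. In any product of moments, the cell therefore contributes at most $s_h^{-\deg/2}N_h^{-u}$ in absolute value.

There are at most $s_hN_h^u$ choices for the cell and its coordinates. The moment–cumulant formula has total absolute weight at most $L^r$. There are also at most $L^r$ ways to specify which legs share a cell and which share a coordinate. Squaring and summing gives
$$
\|\mathcal C\|_F^2\le L^r\max_{\text{patterns}}\ \prod_{\text{cells}}s_h^{1-\deg}N_h^{-1}, \tag{A9}
$$
where the maximum is over connected patterns whose cells all have degree at least two.

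The barrier condition $x_h\ge e_h-k_h$ says that $k_h-x_h\ge\Phi_h$. Hence each cell satisfies
$$
s_h^{1-\deg}N_h^{-1}\,n^{x_h\deg}\le Cn^{-\Phi_h-(\deg-2)(k_h-x_h)}\le Cn^{-(\deg-1)\Phi_h}. \tag{A10}
$$

**Step 6: Cancellation along a spanning tree.** Fix a pattern in (A9). Counting legs in two ways gives
$$\sum_{\text{cells}}x_h\deg=2x_g+\sum_l\langle\mathbf j_l,x\rangle .$$
The corresponding bound on (A7) can thus be written as
$$
L^rn^{-2x_g}\prod_l\big(\Lambda_{\mathbf j_l}n^{-\langle\mathbf j_l,x\rangle}\big)\prod_{\text{cells}}\big(s_h^{1-\deg}N_h^{-1}n^{x_h\deg}\big).
$$

Choose a spanning tree of the pattern, rooted at the argument $a_g^{\otimes2}$. Every other argument has a parent cell. Apply (A8) to that argument, taking $h$ to be the block of its parent.

Each cell has a parent of its own, so it has at most $\deg-1$ children. Since $\Phi_h\ge0$, the factor (A10) cancels all the factors $n^{\Phi_h}$ contributed by those children. We conclude that
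$$
\|\mathcal K_r\|_F^2\le L^rn^{-2x_g-\delta r}\qquad(1\le r\le D).
$$

Choose $c$ so small that $BL\le n^{\delta/2}$ for large $n$, with $L$ as in this last bound. The sum in (A6) is then at most $3n^{-2x_g}$.

Finally, average over the conditioning variables and use Jensen's inequality. By Cauchy–Schwarz, the event on which (A4) fails contributes $o(n^{-x_g})(\mathbb E\|F\|_F^2)^{1/2}$. Since $\sqrt3<2$, this proves (5). ∎
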